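# A Short Proof of Vanishing Mean Squared Error for Matrix Weighted Linear Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Kladny, von Kügelgen, Schölkopf and Muehlebach (2023). It asserts that a matrix weighted combination of an interventional and an observational least squares estimator has vanishing mean squared error whenever the weights converge almost surely to the identity. As printed, this is false: its proof uses two boundedness claims that do not follow from the hypotheses. We prove the theorem under weaker forms of both claims and show that neither can be omitted. The proof consists of one identity, Hölder's inequality, and an elementary moment bound. It requires only convergence in probability and places no condition on the ratio of the sample sizes. For the plug-in, ridge and lasso weights of the original paper, our condition on the weights holds automatically and the mean squared error is $O(1/m)$, where $m$ is the interventional sample size.

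## 1 Introduction

Experiments give unbiased estimates of causal effects, but tend to be small. Observational studies are larger, but hidden confounders can bias them at every sample size. A basic requirement for any rule that merges the two is that its error disappears as the experiment grows.

Kladny et al. (2023) merge the two least squares estimators with a data-dependent weight matrix. Their Thm. 4.4 states that the mean squared error (MSE) tends to zero if the weights converge almost surely to the identity and the ratio of the sample sizes has a positive limit. The proof splits the error according to the distance between two weight sequences, derives a uniform continuity estimate, and passes through a comparison lemma.

Here we give a more direct argument. The merged estimator differs from the interventional one by a product of two factors. One tends to zero and the other has bounded moments, so Hölder's inequality finishes the proof.

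The statement itself needs a repair, because almost sure convergence does not control expectations. **We do not prove the printed statement, which has counterexamples.** We add two integrability conditions, each weaker than a claim on which the original proof relies.

Our contributions are as follows:

- We give a short, self-contained proof of the corrected theorem (Thm. 4.1).
- We show that the first added condition is necessary and that the exponent in the second cannot be lowered (Prop. 4.2). We also state what remains true for arbitrary convergent weights (Cor. 4.3).
- We recover the guarantees for the practical estimators of Kladny et al., now with a rate and with data-dependent penalties allowed (Prop. 4.4).

## 2 Related Work

The closest work is the original proof (Kladny et al., 2023, Apps. A.4 and B). We are not aware of another proof or of an earlier correction.

Scalar combinations of biased and unbiased estimators were studied by Green and Strawderman (1991), Rosenman et al. (2020), and Oberst et al. (2022), among others. Oberst et al. write the combination as the unbiased estimator plus a correction (their Eq. (4)) and bound the worst-case MSE of a scalar plug-in rule. We start from the matrix form of the same standard identity. Our passage from convergence in probability to convergence of moments is the textbook argument behind Vitali's theorem.

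Moments of least squares estimators with random design depend on inverse moments of the Gram matrix; see Bhansali and Papangelou (1991), Chan and Ing (2011), and Mourtada (2022). Our moment bound splits the sample into blocks and adds their smallest eigenvalues, as Chan and Ing do in the proof of their Thm. 2.1. We combine this with the folklore use of the arithmetic–geometric mean inequality for inverse moments of independent sums. Sarkar et al. (2026, Prop. 4.1) show that inverse moments can be infinite for continuous sub-Gaussian designs, and our Prop. 4.2(i) is a one-dimensional instance of that phenomenon.

These tools are not new. Our contribution is to apply them to this theorem and to correct its statement. None of the cited results is used as a black box.

## 3 Setting & Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a random vector or matrix, $\|\mathbf V\|_{L^r}:=(\mathbb E\|\mathbf V\|^r)^{1/r}$. The model is fixed, and constants in $O(\cdot)$ may depend on it.

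**Causal Model.** We use the model of Kladny et al. A hidden confounder $\mathbf Z$, a treatment $\mathbf X\in\mathbb R^p$ and an outcome $Y$ satisfy

$$
\mathbf Z\leftarrow \mathbf N_{\mathbf Z},\qquad
\mathbf X\leftarrow \mathbf B\mathbf Z+\mathbf N_{\mathbf X},\qquad
Y\leftarrow \mathbf Z^\top\boldsymbol\gamma+\mathbf X^\top\boldsymbol\alpha+N_Y,
$$

with independent centered Gaussian noise terms. Under intervention, $\mathbf X$ is instead drawn independently of $(\mathbf Z,N_Y)$ from a centered law that need not be Gaussian. The target is $\boldsymbol\alpha$.

Both settings are linear regressions:

$$
\begin{aligned}
Y&=\mathbf X^\top\boldsymbol\alpha+\xi_{\mathrm I}&&\text{(interventional)},\\
Y&=\mathbf X^\top(\boldsymbol\alpha+\boldsymbol\Delta)+\xi_{\mathrm O}&&\text{(observational)},
\end{aligned}\tag{1}
$$

where $\xi_{\mathrm I}\sim\mathcal N(0,\sigma_{\mathrm I}^2)$ and $\xi_{\mathrm O}\sim\mathcal N(0,\sigma_{\mathrm O}^2)$ are independent of the respective treatment. In the first line, $\xi_{\mathrm I}=\mathbf Z^\top\boldsymbol\gamma+N_Y$. The second line follows from joint Gaussianity and defines the confounding bias $\boldsymbol\Delta$.

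**Data and Pure Estimators.** We observe two independent i.i.d. samples: an interventional one $(\mathbf X_{\mathrm I},\mathbf y_{\mathrm I})$ of size $m$, and an observational one $(\mathbf X_{\mathrm O},\mathbf y_{\mathrm O})$ of size $n=n(m)$. With Gram matrices $\mathbf G_{\mathrm I}=\mathbf X_{\mathrm I}^\top\mathbf X_{\mathrm I}$ and $\mathbf G_{\mathrm O}=\mathbf X_{\mathrm O}^\top\mathbf X_{\mathrm O}$, set

$$
\widehat{\boldsymbol\alpha}^m_{\mathrm I}=\mathbf G_{\mathrm I}^{-1}\mathbf X_{\mathrm I}^\top\mathbf y_{\mathrm I},\qquad
\widehat{\boldsymbol\alpha}^n_{\mathrm O}=\mathbf G_{\mathrm O}^{-1}\mathbf X_{\mathrm O}^\top\mathbf y_{\mathrm O},\qquad
\widehat{\boldsymbol\Delta}_m=\widehat{\boldsymbol\alpha}^n_{\mathrm O}-\widehat{\boldsymbol\alpha}^m_{\mathrm I}.
$$

By (1), conditionally on the treatments, the two estimators are independent with

$$
\widehat{\boldsymbol\alpha}^m_{\mathrm I}\sim\mathcal N(\boldsymbol\alpha,\sigma_{\mathrm I}^2\mathbf G_{\mathrm I}^{-1}),\qquad
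\widehat{\boldsymbol\alpha}^n_{\mathrm O}\sim\mathcal N(\boldsymbol\alpha+\boldsymbol\Delta,\sigma_{\mathrm O}^2\mathbf G_{\mathrm O}^{-1}).\tag{2}
$$

We take the observational covariance of $\mathbf X$ to be nonsingular, since otherwise $\widehat{\boldsymbol\alpha}^n_{\mathrm O}$ is undefined. We also take $\sigma_{\mathrm I}>0$, since otherwise both estimators equal $\boldsymbol\alpha$ and there is nothing to prove.

**Assessing Estimator Quality.** We use $\operatorname{MSE}(\widehat{\boldsymbol\alpha})=\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|_{L^2}^2$. As in the original Def. 3.1, the expectation runs over treatments as well as outcomes.

**Modes of Convergence.** Def. 3.3 of Kladny et al. uses the term "almost sure convergence" for the property $\mathrm P(\widehat{\mathbf M}_m=\mathbf M)\to1$. Both this property and the usual notion imply convergence in probability. Our results and counterexamples apply under either reading.

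## 4 Matrix Weighted Linear Estimators

For a random $p\times p$ matrix $\mathbf W$, which may depend on both samples in any way, the weighted estimator is

$$
\widehat{\boldsymbol\alpha}^m_{\mathbf W}
:=\mathbf W\widehat{\boldsymbol\alpha}^m_{\mathrm I}+(\mathbf I_p-\mathbf W)\widehat{\boldsymbol\alpha}^n_{\mathrm O}
=\widehat{\boldsymbol\alpha}^m_{\mathrm I}+(\mathbf I_p-\mathbf W)\widehat{\boldsymbol\Delta}_m.\tag{3}
$$

### 4.1 The Sample Limit

The printed theorem claims that $\operatorname{MSE}(\widehat{\boldsymbol\alpha}^m_{\mathbf W_m})\to0$ whenever $\mathbf W_m\to\mathbf I_p$ almost surely and $n(m)/m\to c>0$. Its proof, through Lemma B.2 of that paper, uses two further claims. One is that the pure estimators have bounded MSE. The other is that $\|\mathbf W_m\|$ is bounded by a constant from some deterministic index on, although almost sure convergence supplies only a random index. We replace these claims by weaker conditions:

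- **(A)** For at least one $m$, the estimator $\widehat{\boldsymbol\alpha}^m_{\mathrm I}$ is almost surely defined and has finite MSE.
- **(B)** For some $q>2$, we have $\limsup_{m\to\infty}\mathbb E\|\mathbf W_m\|^q<\infty$.

Condition (A) holds for every nondegenerate centered Gaussian intervention (see App. B), and hence in the experiments of Kladny et al. Condition (B) holds for all uniformly bounded weights, including scalar and diagonal weights with entries in $[0,1]$.

**Theorem 4.1 (Vanishing Mean Squared Error).** *Let $n(m)\to\infty$ and let $\mathbf W_m\to\mathbf I_p$ in probability. Under (A) and (B),*

$$
\lim_{m\to\infty}\operatorname{MSE}\big(\widehat{\boldsymbol\alpha}^m_{\mathbf W_m}\big)=0 .
$$

The proof is in App. A.1, and the one lemma it uses is proved in App. B.

### 4.2 Sharpness of the Conditions

Condition (A) is necessary, since the constant weights $\mathbf W_m=\mathbf I_p$ are admissible. The next result shows that the model does not imply (A), and that $q=2$ does not suffice in (B).

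**Proposition 4.2 (Counterexamples).** *Let $n(m)\to\infty$, for example $n(m)=m$.*

*(i) For $p=1$, there is a bounded, centered, continuous intervention law for which $\operatorname{MSE}(\widehat{\boldsymbol\alpha}^m_{\mathrm I})=\infty$ for every $m$.*

*(ii) In every model satisfying (A), there are data-dependent weights such that, almost surely, $\mathbf W_m=\mathbf I_p$ for all large $m$, and $\mathbb E\|\mathbf W_m-\mathbf I_p\|^2\to0$, yet $\operatorname{MSE}(\widehat{\boldsymbol\alpha}^m_{\mathbf W_m})\to\infty$.*

The proof is in App. A.2. Each part contradicts the printed theorem. When only (B) fails, however, the failure is confined to an observable event of vanishing probability.

**Corollary 4.3 (Arbitrary Weights).** *Assume (A), let $n(m)\to\infty$, and let $\mathbf W_m\to\mathbf I_p$ in probability. Put $F_m=\{\|\mathbf I_p-\mathbf W_m\|>1\}$. Then $\mathrm P(F_m)\to0$ and*

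$$
\mathbb E\big[\|\widehat{\boldsymbol\alpha}^m_{\mathbf W_m}-\boldsymbol\alpha\|^2\,\mathbf 1_{F_m^c}\big]\to0 .
$$

*If $\mathbf W_m$ is reset to $\mathbf I_p$ on $F_m$, the full MSE tends to zero.*

The proof is in App. A.3.

### 4.3 Practical Estimators

The practical weights of Kladny et al. (their Eq. (15) and §4.4) have the form

$$
\mathbf W_m=\mathbf A_m\big(\mathbf A_m+\widehat\sigma^2\mathbf G_{\mathrm I}^{-1}\big)^{-1},\qquad
\widehat\sigma^2=\frac{\|\mathbf y_{\mathrm I}-\mathbf X_{\mathrm I}\widehat{\boldsymbol\alpha}^m_{\mathrm I}\|^2}{m-1}.\tag{4}
$$

There $\mathbf A_m=\widehat{\operatorname{Cov}}(\widehat{\boldsymbol\alpha}^n_{\mathrm O})+\widetilde{\boldsymbol\Delta}\widetilde{\boldsymbol\Delta}^\top+\epsilon\mathbf I_p$, where $\epsilon>0$ is fixed and $\widetilde{\boldsymbol\Delta}$ is a least squares, ridge or lasso estimate of $\boldsymbol\Delta$. Only the lower bound $\mathbf A_m\succeq\epsilon\mathbf I_p$ matters.

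**Proposition 4.4 (Practical Weights).** *Assume (A) and let $n(m)\to\infty$. For fixed $\epsilon>0$ and any symmetric random matrices $\mathbf A_m\succeq\epsilon\mathbf I_p$, the weights (4) satisfy (B), and*

$$
\operatorname{MSE}\big(\widehat{\boldsymbol\alpha}^m_{\mathbf W_m}\big)=O(1/m).
$$

The proof is in App. A.4. Under (A), this recovers the original conclusions for the plug-in weights and for a fixed ridge penalty (their Prop. 4.5). It also covers the lasso and penalties chosen by cross-validation.

## 5 Discussion

**Comparison with the Original Proof.** A single inequality, (5) below, replaces the comparison lemma and its uniform continuity estimate. The original argument also bounds the squared estimation error almost surely by a constant, which Gaussian noise does not permit. Hölder's inequality needs only a moment bound. Finally, the original proof takes $\operatorname{MSE}(\widehat{\boldsymbol\alpha}^m_{\mathrm I})\to0$ as given, whereas our only lemma proves it.

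**Beyond Least Squares.** The argument of App. A.1 applies to any two estimators for which the first converges to the target in $L^2$ and the difference is eventually bounded in $L^s$ for some $s>2q/(q-2)$. Linearity and Gaussianity serve only to verify these two facts.

## 6 Conclusion

Once its integrability conditions are made explicit, the theorem of Kladny et al. follows from identity (3) and Hölder's inequality. Neither condition can be omitted from the general statement. For the practical estimators, it is enough that the interventional estimator has finite MSE at one sample size.

## References

R. J. Bhansali and F. Papangelou. Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order. *The Annals of Statistics*, 19(3):1155–1162, 1991.

N. H. Chan and C.-K. Ing. Uniform moment bounds of Fisher's information with applications to time series. *The Annals of Statistics*, 39(3):1526–1550, 2011.

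E. J. Green and W. E. Strawderman. A James-Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86(416):1001–1006, 1991.

K.-R. Kladny, J. von Kügelgen, B. Schölkopf, and M. Muehlebach. Causal effect estimation from observational and interventional data through matrix weighted linear estimators. In *Uncertainty in Artificial Intelligence*, PMLR 216:1087–1097, 2023. arXiv:2306.06002.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, 50(4), 2022. arXiv:1912.10754.

M. Oberst, A. D'Amour, M. Chen, Y. Wang, D. Sontag, and S. Yadlowsky. Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467, 2022.

E. Rosenman, G. Basse, A. Owen, and M. Baiocchi. Combining observational and experimental datasets using shrinkage estimators. arXiv:2002.06708, 2020.

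P. Sarkar, K. Khare, and S. Srivastava. Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: Applications and limitations. arXiv:2602.21487, 2026.

# Appendix

## A Proofs

Throughout, $\mathbf D_m:=\mathbf I_p-\mathbf W_m$.

### A.1 Theorem 4.1

*Proof.* Fix $r\in(2,q)$ and define $s$ by $1/r+1/s=1/2$. By (3), the triangle inequality and Hölder's inequality,

$$
\|\widehat{\boldsymbol\alpha}^m_{\mathbf W_m}-\boldsymbol\alpha\|_{L^2}
\le\|\widehat{\boldsymbol\alpha}^m_{\mathrm I}-\boldsymbol\alpha\|_{L^2}
+\|\mathbf D_m\|_{L^r}\,\|\widehat{\boldsymbol\Delta}_m\|_{L^s}.\tag{5}
$$

By Lemma B.1, the first term tends to zero and $\|\widehat{\boldsymbol\Delta}_m\|_{L^s}=O(1)$. For every $\delta>0$, Hölder's inequality also gives

$$
\mathbb E\|\mathbf D_m\|^r\le\delta^r+\|\mathbf D_m\|_{L^q}^r\,\mathrm P(\|\mathbf D_m\|>\delta)^{1-r/q}.
$$

The last term tends to zero by (B) and convergence in probability. Since $\delta$ is arbitrary, $\|\mathbf D_m\|_{L^r}\to0$, and so the right side of (5) tends to zero. ∎

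### A.2 Proposition 4.2

*Proof.* (i) Let the treatment be $\pm e^{-1/U}$, with $U$ uniform on $(0,1)$ and an independent fair sign. For $u\in(0,1)$, all $m$ draws of $U$ are at most $u$ with probability $u^m$. On that event, $G_{\mathrm I}\le me^{-2/u}$. By (2),

$$
\operatorname{MSE}(\widehat{\boldsymbol\alpha}^m_{\mathrm I})=\sigma_{\mathrm I}^2\,\mathbb E[G_{\mathrm I}^{-1}]\ge\sigma_{\mathrm I}^2\,u^me^{2/u}/m .
$$

The right side tends to infinity as $u\downarrow0$.

(ii) It suffices to define the weights for large $m$. Let $E_m=\{\|\widehat{\boldsymbol\Delta}_m\|\ge m^2\}$ and $\pi_m=\mathrm P(E_m)$. By (2), $\widehat{\boldsymbol\Delta}_m$ is conditionally a nondegenerate Gaussian vector, so $\pi_m>0$. Set

$$
\mathbf W_m=\Big(1-\frac{\mathbf 1_{E_m}}{m\sqrt{\pi_m}}\Big)\mathbf I_p .
$$

Markov's inequality and Lemma B.1 give $\pi_m=O(m^{-4})$. By the Borel–Cantelli lemma, almost surely $\mathbf W_m=\mathbf I_p$ for all large $m$. Also $\mathbb E\|\mathbf D_m\|^2=m^{-2}\to0$.

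On the other hand, $\|\mathbf D_m\widehat{\boldsymbol\Delta}_m\|_{L^2}\ge m^2\|\mathbf D_m\|_{L^2}=m$. By (3) and Lemma B.1,

$$
\|\widehat{\boldsymbol\alpha}^m_{\mathbf W_m}-\boldsymbol\alpha\|_{L^2}\ge m-\|\widehat{\boldsymbol\alpha}^m_{\mathrm I}-\boldsymbol\alpha\|_{L^2}\to\infty .\qquad∎
$$

### A.3 Corollary 4.3

*Proof.* Convergence in probability gives $\mathrm P(F_m)\to0$. The reset weights have norm at most $2$ and converge to $\mathbf I_p$ in probability, so Thm. 4.1 applies to them. They agree with $\mathbf W_m$ on $F_m^c$, so their MSE bounds the displayed expectation. ∎

### A.4 Proposition 4.4

*Proof.* From (4),

$$
\mathbf D_m=\widehat\sigma^2\mathbf G_{\mathrm I}^{-1}\big(\mathbf A_m+\widehat\sigma^2\mathbf G_{\mathrm I}^{-1}\big)^{-1},
\qquad\text{so}\qquad
\|\mathbf D_m\|\le\epsilon^{-1}\widehat\sigma^2\|\mathbf G_{\mathrm I}^{-1}\| .
$$

Least squares minimizes the residual sum of squares, so $\widehat\sigma^2\le(m-1)^{-1}\sum_{i=1}^m\xi_{\mathrm I,i}^2$. The triangle inequality then gives $\|\widehat\sigma^2\|_{L^8}=O(1)$. By Cauchy–Schwarz and Lemma B.1,

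$$
\|\mathbf D_m\|_{L^4}\le\epsilon^{-1}\|\widehat\sigma^2\|_{L^8}\|\mathbf G_{\mathrm I}^{-1}\|_{L^8}=O(1/m).
$$

This proves (B) with $q=4$. Inequality (5) with $r=s=4$ and Lemma B.1 now give $\|\widehat{\boldsymbol\alpha}^m_{\mathbf W_m}-\boldsymbol\alpha\|_{L^2}=O(m^{-1/2})$. ∎

## B Additional Lemma

**Lemma B.1.** *Assume (A) and let $n(m)\to\infty$. For every fixed $s\in[2,\infty)$, as $m\to\infty$,*

$$
\|\mathbf G_{\mathrm I}^{-1}\|_{L^s}=O(m^{-1}),\qquad
\|\widehat{\boldsymbol\alpha}^m_{\mathrm I}-\boldsymbol\alpha\|_{L^s}=O(m^{-1/2}),\qquad
\|\widehat{\boldsymbol\Delta}_m\|_{L^s}=O(1).
$$

*Proof.* Consider either setting, and let $\mathbf G_k$ be the Gram matrix of $k$ treatments.

*One finite moment.* There is a sample size $b$ with $\mu:=\mathbb E\operatorname{Tr}(\mathbf G_b^{-1})<\infty$. In the interventional setting this is (A), by (2). For nondegenerate centered Gaussian treatments, and so in the observational setting, take $b=p+2$. The reciprocal of $(\mathbf G_b^{-1})_{jj}$ is the residual sum of squares from regressing column $j$ of the design on the other $p-1$ columns. It is therefore a positive constant times a $\chi^2_3$ variable, and $\mathbb E[1/\chi_3^2]=1$.

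*All moments.* Fix $t\ge1$ and let $N=\lfloor k/b\rfloor\ge t$. Take $N$ disjoint blocks of $b$ observations, and let $\ell_1,\dots,\ell_N$ be the smallest eigenvalues of their Gram matrices. These are independent, and $\mathbb E[\ell_j^{-1}]\le\mu$. Adding the quadratic forms of the blocks and applying the arithmetic–geometric mean inequality gives

$$
\lambda_{\min}(\mathbf G_k)\ge\sum_{j=1}^N\ell_j\ge N\prod_{j=1}^N\ell_j^{1/N}.
$$

By independence and Jensen's inequality, which applies because $t/N\le1$,

$$
\mathbb E\|\mathbf G_k^{-1}\|^t\le N^{-t}\prod_{j=1}^N\mathbb E\big[\ell_j^{-t/N}\big]\le(\mu/N)^t=O(k^{-t}).
$$

Taking $t=s$ proves the first claim.

By (2), each pure estimator minus its mean has the law of $\sigma\mathbf G_k^{-1/2}\mathbf g$, where $\sigma\in\{\sigma_{\mathrm I},\sigma_{\mathrm O}\}$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$ is independent of $\mathbf G_k$. Its $L^s$ norm is at most

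$$
\sigma\,\|\mathbf G_k^{-1}\|_{L^{s/2}}^{1/2}\,\|\mathbf g\|_{L^s}=O(k^{-1/2}).
$$

This proves the second claim. It also gives $\|\widehat{\boldsymbol\Delta}_m\|_{L^s}\le\|\boldsymbol\Delta\|+O(m^{-1/2})+O(n^{-1/2})$, which proves the third. ∎
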